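# Analysis of the Spectral Ripple in Wavelet Based Models of $1/f$ Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wornell's model builds a $1/f^\gamma$ process from an orthonormal wavelet basis and uncorrelated coefficients. Its time averaged spectrum is a power law multiplied by a ripple that repeats every octave. This paper shows that the ripple can be removed. For every $\gamma>0$ an explicit orthonormal wavelet gives an exact power law, and for $\gamma=2$ this is the second order Butterworth wavelet. For $\gamma\ge1$, all real orthonormal wavelets giving a power law almost everywhere are found, up to phase. For $\gamma>1$, the locally integrable spectra of multiresolution wavelets are characterised by a linear inequality.

Finally, no finite filter is exact at every frequency. The least ripple with $L+1$ taps is of order $L^{-2}$ when $\gamma>1$ is not an even integer, and of this order up to a logarithm when $\gamma=1$. It decays geometrically for even $\gamma$, and lies between $e^{-CL}$ and $e^{-cL/\log L}$ for $\gamma<1$.

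## 1 Introduction

The wavelet based likelihood of Wornell and Oppenheim [17] treats the wavelet coefficients of a $1/f$ process as independent. Ninness [12], in analysing the resulting estimator, points out that this likelihood is exact for the non-stationary model of Wornell [15]. He also records the price of that model: its spectrum is only "nearly" of $1/f^\gamma$ type, being confined between two power laws.

The likelihood has the same form whichever orthonormal wavelet is used, but the spectrum does not. This raises a question. How much of the word "nearly" is forced by orthonormality, and how much is due to the choice of wavelet?

This paper shows that none of it is forced. The spectrum depends on the wavelet filter through an infinite sum of infinite products, but a change of unknown makes the problem linear. This yields a wavelet with no ripple for every $\gamma>0$, a classification of such wavelets for $\gamma\ge1$, and a solution of the general inverse problem for multiresolution wavelets when $\gamma>1$.

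Computation usually calls for finite impulse response (FIR) filters, so the paper also studies the least ripple attainable with a given number of taps. The rate changes abruptly at $\gamma=1$ and at the even integers. For $\gamma>1$, lengthening the Daubechies filters does not drive the ripple to zero.

## 2 Modelling of $1/f$ Processes by Wavelets

Throughout, $\psi$ is a real orthonormal wavelet, $\widehat\psi(\omega)=\int\psi(t)e^{-j\omega t}\,dt$, $\gamma>0$ and $a\triangleq2^\gamma$. Wornell's model is

$$X(t)=\sum_{m,n}x_n^m\,2^{m/2}\psi(2^mt-n),$$

where the $x_n^m$ are uncorrelated with zero mean and variance $2^{-\gamma m}$. Its time averaged spectrum, here called the *spectrum of $\psi$*, is

$$\Phi(\omega)=\sum_{m\in\mathbb Z}2^{-\gamma m}\,|\widehat\psi(2^{-m}\omega)|^2 . \tag{1}$$

For sufficiently regular wavelets, Wornell [15, 16] proves that $|\omega|^\gamma\Phi(\omega)$ lies between two positive constants. This function is unchanged when $\omega$ is doubled, and its *ripple* is defined as

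$$\rho\triangleq\frac{\sup_{\omega\ne0}|\omega|^\gamma\Phi(\omega)}{\inf_{\omega\ne0}|\omega|^\gamma\Phi(\omega)}-1 ,$$

with $\rho=\infty$ if the supremum is infinite. The extrema are over all non-zero frequencies, with no null set excepted. The ideal band-pass wavelet, for example, has $\rho=2^\gamma-1$.

Earlier work has sought accuracy in other directions. Meyer, Sellan and Taqqu [11] expand fractional Brownian motion exactly, and Abry and Sellan [1] give a fast implementation. Their synthesis functions are fractionally integrated wavelets, which are not orthonormal. Craigmile and Percival [3] keep orthonormality and show that long filters decorrelate different scales. That is a property of analysis, and it does not control (1). Wornell's two-sided bound appears to be the best previous result on the ripple itself.

## 3 Wavelets and their Filters

Write $\|\omega\|$ for the distance from $\omega$ to $2\pi\mathbb Z$, and put

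$$\operatorname{Per}f(\omega)\triangleq\sum_{k\in\mathbb Z}f(\omega+2\pi k),\qquad \mathcal Af(\omega)\triangleq\tfrac12\big[f(\omega/2)+f(\omega/2+\pi)\big].$$

Then $2\mathcal A\operatorname{Per}f=\operatorname{Per}[f(\cdot/2)]$. The letters $c,C$ denote positive constants that depend only on $\gamma$.

A *filter* is an even, measurable, $2\pi$-periodic function $u$ with values in $[0,1]$ and $u(\omega)+u(\omega+\pi)=1$. It stands for the squared gain of the low-pass branch of a filter bank. The following facts are standard [4, 8].

**(W1)** Every orthonormal wavelet satisfies $\sum_m|\widehat\psi(2^m\omega)|^2=1$ and $\operatorname{Per}|\widehat\psi|^2=1$ almost everywhere (a.e.). Put
$$p(\omega)\triangleq\sum_{m\ge1}|\widehat\psi(2^m\omega)|^2,\qquad D\triangleq\operatorname{Per}p .$$
Then $D$ is integer valued with mean one, and $\psi$ comes from a multiresolution analysis (MRA) if and only if $D=1$ a.e. In that case $p=|\widehat\varphi|^2$ for the scaling function $\varphi$, and $p(2\omega)=u(\omega)p(\omega)$ for a filter $u$.

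**(W2)** Given a filter, put $p_n(\omega)=\prod_{i=1}^nu(2^{-i}\omega)$ and $p=\lim p_n$. Then $\int_{|\omega|<2^n\pi}p_n=2\pi$ and $\operatorname{Per}p\le1$. The filter belongs to an MRA wavelet if and only if $\int p=2\pi$ and $p(2^{-n}\omega)\to1$ a.e. In that case $|\widehat\psi(\omega)|^2=p(\omega/2)-p(\omega)$.

**(W3)** These conditions hold if $u$ is continuous, positive on $[-\pi/2,\pi/2]$, and $1-u(\omega)=O(|\omega|^\delta)$ for some $\delta>0$. This is Mallat's argument [10]: $p_n\le\mathrm{const}\cdot p$ on $|\omega|\le2^n\pi$, so dominated convergence applies. For such filters the continuous version of $|\widehat\psi|$ is always used.

Let $\mathcal F_L$ be the set of MRA filters that are trigonometric polynomials of degree at most $L$. These correspond to FIR filter banks with at most $L+1$ taps. For them $u(\pi)=0$, the function $\varphi$ can be taken supported in $[0,L]$, $p$ is entire of exponential type at most $L$, and $\operatorname{Per}p=1$ everywhere.

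Interchanging two sums in (1) gives

$$S(\omega)\triangleq\frac{\Phi(\omega)}{a-1}=\sum_{m\in\mathbb Z}a^mp(2^m\omega)=T(\omega)+E(\omega),$$

where $T$ collects the terms with $m\ge0$ and $E$ the others. The new unknown is $F\triangleq\operatorname{Per}T$.

**Lemma 1** *For any orthonormal wavelet, $2\mathcal AD=D+1$, and $F=0$ wherever $D=0$. If $\gamma>1$, then*
$$\operatorname{Per}S=F+\frac2{a-2}+\frac{D-1}{a-1}. \tag{2}$$
*For an MRA wavelet, $T=pF$ and*
$$F(\omega)=\sum_{n\ge0}a^n\prod_{i=0}^{n-1}u(2^i\omega)=1+a\,u(\omega)F(2\omega). \tag{3}$$
*If in addition $\Phi$ is finite, then so is $F$, and*
$$F(\omega)+F(\omega+\pi)=2+aF(2\omega),\qquad u(\omega)=\frac{F(\omega)-1}{aF(2\omega)}. \tag{4}$$
*These statements hold a.e. For $u\in\mathcal F_L$ with finite ripple they hold at every $\omega\notin\pi\mathbb Z$, and (2) and the first equation in (4) hold at $\omega=\pi$ with $F(\pi)=1$ and $F(0)=\infty$.*

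**Proof.** See Appendix D. □□□

Series like (3) are familiar from the study of Sobolev regularity [14] and of framelets [5]. What is exploited here is that the first equation in (4) is linear and does not involve $u$, while the second recovers $u$ from its solution.

## 4 Wavelets with a Prescribed Spectrum

When $\gamma>1$, the inverse problem for MRA wavelets has a simple solution.

**Theorem 1** *Let $\gamma>1$ and $B\triangleq a(a-1)/(a-2)$. Let $\Phi$ be even, positive a.e. and integrable on $[1,2]$, with $\Phi(2\omega)=\Phi(\omega)/a$. Then $\Phi$ is a.e. the spectrum of an MRA wavelet if and only if*
$$\operatorname{Per}\Phi\ge B\quad\text{a.e.} \tag{5}$$
*When (5) holds, every orthonormal wavelet with spectrum $\Phi$ is an MRA wavelet, and its filter is*
$$u(\omega)=\frac{\operatorname{Per}\Phi(\omega)-B}{\operatorname{Per}\Phi(\omega)+\operatorname{Per}\Phi(\omega+\pi)-2B}.$$

**Proof.** See Appendix A. □□□

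Integrability on $[1,2]$ is equivalent to $\int|\omega|^{\gamma-1}|\widehat\psi|^2<\infty$. The theorem therefore parametrises the filters of all real MRA wavelets in the Sobolev space $H^{(\gamma-1)/2}$ by a convex set. The closest earlier work is the characterisation of scaling functions by Dobrić, Gundy and Hitczenko [6], in which orthonormality is a tightness condition to be checked. Here tightness is automatic.

To treat pure power laws for all $\gamma>0$, define

$$G(\omega)\triangleq\sum_{k\in\mathbb Z}\Big(|\omega+2\pi k|^{-\gamma}-|\pi+2\pi k|^{-\gamma}\Big),\qquad \eta(\gamma)\triangleq\sum_{n\ge1}\frac{(-1)^{n-1}}{n^\gamma},$$

and $b\triangleq2(a-1)\pi^{-\gamma}\eta(\gamma)$. Call $s\ge0$ *admissible* if $(a-2)s<b$, and for such $s$ put

$$u_s(\omega)\triangleq\frac{G(\omega)+s}{G(\omega)+G(\omega+\pi)+2s},\qquad \kappa_s\triangleq\frac a{b+(2-a)s},\qquad F_s\triangleq1+\kappa_s(G+s),$$

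with $u_s$ extended by continuity to $\pi\mathbb Z$.

**Theorem 2** *(i) For every $\gamma>0$ and admissible $s$, $u_s$ is the filter of an MRA wavelet with $\Phi(\omega)=(a-1)\kappa_s|\omega|^{-\gamma}$ a.e. Equality holds at every $\omega\ne0$ if and only if $s=0$, and then*
$$\Phi(\omega)=\frac{(2\pi)^\gamma}{2\eta(\gamma)}\,\frac1{|\omega|^\gamma}.$$
*(ii) If $\gamma\ge1$, every orthonormal wavelet whose spectrum is a.e. a constant multiple of $|\omega|^{-\gamma}$ is an MRA wavelet with filter $u_s$ for some admissible $s$.*

**Proof.** See Appendix B. □□□

Part (ii) assumes no smoothness, decay or multiresolution structure. It fails for $\gamma<1$, as Appendix B also shows. For $\gamma>1$, the excluded endpoint $s=b/(a-2)$ is the filter of an orthonormal fractional spline of Unser and Blu [13].

**Corollary 1** *If $\gamma$ is an even integer, then $u_0$ is a rational function of $z=e^{j\omega}$, and the largest modulus $r_\gamma$ of its poles in the unit disc lies in $(0,1)$. For $\gamma=2$,*
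$$u_0(\omega)=\frac{\cos^4(\omega/2)}{\cos^4(\omega/2)+\sin^4(\omega/2)},\qquad \Phi(\omega)=\frac{24}{\omega^2},\qquad r_2=\sqrt2-1 .$$

**Proof.** See Appendix B. □□□

This is the second order Butterworth wavelet of Herley and Vetterli [7]. A two-pole recursive filter bank therefore reproduces the spectrum of Brownian motion exactly.

## 5 The Least Ripple of FIR Wavelets

Define $\rho_L\triangleq\inf\{\rho(u):u\in\mathcal F_L\}$.

**Theorem 3** *For all sufficiently large $L$ the following hold.*

1. *If $\gamma>1$ is not an even integer, then $cL^{-2}\le\rho_L\le CL^{-2}$.*
2. *If $\gamma$ is an even integer, then $\rho_L=(r_\gamma+o(1))^L$.*
3. *If $\gamma=1$, then $cL^{-2}/\log L\le\rho_L\le CL^{-2}$.*
4. *If $0<\gamma<1$, then $e^{-CL}\le\rho_L\le e^{-cL/\log L}$.*

**Proof.** See Appendix C. □□□

Since $\rho_L$ is non-increasing, it is positive for every $L$, so no FIR wavelet is exact at every frequency. For $\gamma>1$ the proof also shows that small ripple can be obtained in only one way. Put

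$$\Delta(u)\triangleq\sup_{\omega\notin\pi\mathbb Z}\frac{|u(\omega)-u_0(\omega)|}{|\sin\omega|^\gamma}.$$

**Corollary 2** *If $\gamma>1$, then $\rho(u)\ge c\min\{1,\Delta(u)\}$ for every $L$ and every $u\in\mathcal F_L$.*

**Proof.** See Appendix C.1. □□□

The Daubechies filters converge to the ideal low-pass filter, which is not $u_0$. Their ripple therefore stays bounded away from zero for $\gamma>1$, however many vanishing moments are used.

For $\gamma<1$ there is more freedom. The filters constructed for part 4 approximate a filter that is not itself orthonormal, and they are offered as extremal examples rather than practical designs.

## 6 Conclusion

The ripple in Wornell's model is a property of the chosen wavelet. It can be removed for any given $\gamma>0$ without giving up orthonormality or uncorrelated coefficients, although the wavelet depends on $\gamma$ and it is the time averaged spectrum that becomes exact. For FIR wavelets the rate of decay of the least ripple has been found when $\gamma>1$. Logarithmic gaps remain in parts 3 and 4 of Theorem 3.

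## Appendix A Proof of the Characterisation of Spectra

**Proof.** For an MRA wavelet, $D=1$ and $F\ge1$, so (2) gives (5). For any other orthonormal wavelet, $D=0$ on a set of positive measure. There $F=0$, and (2) violates (5). The formula for $u$ follows from (2) and (4).

It remains to prove existence. Assume (5), and put $S=\Phi/(a-1)$ and $F=\operatorname{Per}S-2/(a-2)\ge1$. Since $a>2$, $S$ is integrable on $|\omega|>R$ for each $R>0$, so $F$ is finite a.e. Homogeneity gives
$$\operatorname{Per}S(\omega)+\operatorname{Per}S(\omega+\pi)=a\operatorname{Per}S(2\omega).$$
Hence $F$ satisfies the first equation in (4), and the second defines a filter $u$. With $q\triangleq1/F$, the product in (W2) telescopes:

$$p_n(\omega)=a^{-n}F(2^{-n}\omega)\,q(\omega)\prod_{i=1}^n\big(1-q(2^{-i}\omega)\big). \tag{A.1}$$

Moreover
$$a^{-n}\operatorname{Per}S(2^{-n}\omega)=\sum_kS(\omega+2^{n+1}\pi k). \tag{A.2}$$
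The terms with $k\ne0$ lie in the tail of the convergent series $\operatorname{Per}S(\omega)$. Therefore $a^{-n}F(2^{-n}\omega)\to S(\omega)>0$ a.e., and in particular $\sum_{i\ge1}q(2^{-i}\omega)<\infty$. Letting $n\to\infty$ in (A.1) and replacing $\omega$ by $2^m\omega$ gives

$$a^mp(2^m\omega)=S(\omega)\,q(2^m\omega)\prod_{i<m}\big(1-q(2^i\omega)\big). \tag{A.3}$$

It follows that $p(2^m\omega)\to1$ a.e. as $m\to-\infty$. Next, (A.1) and (A.2) give
$$\int_{R<|\omega|<2^n\pi}p_n\le\int_{|\omega|>R}S ,$$
which tends to zero as $R\to\infty$, uniformly in $n$. Bounded convergence on $[-R,R]$ then gives $\int p=2\pi$, so $u$ is an MRA filter by (W2).

Finally, summing (A.3) over $m$ gives
$$\sum_ma^mp(2^m\omega)=S(\omega)\Big[1-\prod_{i\in\mathbb Z}\big(1-q(2^i\omega)\big)\Big].$$
The product vanishes a.e., because $q>0$ a.e. and the doubling map is ergodic. The spectrum is therefore $\Phi$. □□□

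## Appendix B Proof of Exactness and Uniqueness

**Proof of Theorem 2.** The series for $G$ converges absolutely off $2\pi\mathbb Z$. Its sum is even and $2\pi$-periodic, with $G''>0$ on $(0,2\pi)$ and $G(\pi)=0$. Also $G(\omega)-|\omega|^{-\gamma}$ is analytic near $0$, with value $-2\pi^{-\gamma}\eta(\gamma)$ there.

Termwise differentiation shows that $G(\omega)+G(\omega+\pi)-aG(2\omega)$ is constant on $(0,\pi)$. Letting $\omega\to0$ identifies the constant:
$$G(\omega)+G(\omega+\pi)=aG(2\omega)+b. \tag{B.1}$$
Consequently, for $\kappa>0$ and $s\ge0$, the function $1+\kappa(G+s)$ solves the first equation in (4) exactly when $s$ is admissible and $\kappa=\kappa_s$. The second equation then gives $u_s$.

*(i)* The filter $u_s$ is continuous, is at least $1/2$ on $[-\pi/2,\pi/2]$, and satisfies $1-u_s=O(|\omega|^\gamma)$. It is an MRA filter by (W3). Lemma D.1, with $F_*=F_s$ and $\varepsilon=0$, gives $S=\kappa_s|\omega|^{-\gamma}$ a.e., and everywhere if $s=0$. Its proof also gives
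$$S(\pi)=\kappa_s\pi^{-\gamma}-s\kappa_s\,p(\pi),$$
and $p(\pi)>0$, so equality fails at $\pi$ if $s>0$. Finally, $(a-1)\kappa_0=(2\pi)^\gamma/(2\eta(\gamma))$.

*(ii)* Let $S=\kappa|\omega|^{-\gamma}$ a.e. It suffices to show that $D=1$ and that $F-\kappa G$ is constant a.e. Indeed, $F\ge1$ then forces $F=1+\kappa(G+s)$ with $s\ge0$, and (4) identifies the filter.

If $\gamma>1$, then $\operatorname{Per}S-\kappa G$ is constant. By (2), $G$ is constant on $\{D=0\}$, so this set is null. Hence $D=1$, and (2) gives the claim.

Now let $\gamma=1$, so that $a=2$ and $S=\Phi$. From (1),
$$\int_{\pi<|\omega|<2\pi}S=\int|\widehat\psi|^2=2\pi, \tag{B.2}$$
so $\kappa=\pi/\log2=2/b$. Periodising $T(\omega/2)=p(\omega/2)+2T(\omega)$ and using Lemma 1 gives $\mathcal A(F+D)=F+D+1$. By (B.1), $W\triangleq F+D-\kappa G$ satisfies $\mathcal AW=W$, with the value $+\infty$ allowed. It is bounded below, because $F\ge T\ge\kappa/|\omega|-1$ on $[-\pi,\pi]$.

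For any $M$, the bounded function $f=\min(W,M)$ satisfies $\mathcal Af\le f$. Both sides have the same integral, so they are equal a.e. The Fourier coefficients of $f$ then obey $f_{2k}=f_k$, so $f$ is constant. Thus $W$ is a.e. a constant, possibly $+\infty$.

On $\{D=0\}$ one has $W=-\kappa G$, so that set is null and $D=1$. Then $F$ is finite by Lemma 1, and the claim follows. □□□

For $\gamma<1$, the bounded function $V(\omega)=\sum_{n\ge0}(a/2)^n\cos(2^n\omega)$ satisfies $V(\omega)+V(\omega+\pi)=aV(2\omega)$. For $s>0$ and small $\varepsilon\ne0$, the function $F_s+\varepsilon V$ exceeds one and solves (4). By (W3) and Lemma D.1 it gives another wavelet that is exact a.e. Its filter is outside the family $\{u_s\}$, since a filter determines $F$ through (3).

**Proof of Corollary 1.** For even $\gamma$, $\operatorname{Per}|\omega|^{-\gamma}$ is a multiple of the $(\gamma-2)$th derivative of $\sin^{-2}(\omega/2)$. It is rational in $z$ and vanishes at $z=0,\infty$. Hence $u_0$ is rational and equals $1/2$ at those two points. It is non-constant, bounded on the unit circle and invariant under $z\mapsto1/z$, so it has a pole in $0<|z|<1$.

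For $\gamma=2$ one has $G=\frac14\cot^2(\omega/2)$ and $\eta(2)=\pi^2/12$, and the poles solve $\cos^2\omega=-1$. □□□

## Appendix C Proof of the Ripple Bounds

Put $S_0=\kappa_0|\omega|^{-\gamma}$. Since $F_0(2\omega)\asymp|\sin\omega|^{-\gamma}$, Lemma D.1 with $F_*=F_0$ gives $\rho(u)\le C\Delta(u)$ whenever $\Delta(u)$ is small. Together with Lemma D.3, this proves the upper bounds in parts 1–3.

### C.1 Lower bounds for $\gamma>1$

Let $u\in\mathcal F_L$ have ripple $\varepsilon<\infty$. By (2), $\operatorname{Per}S(\pi)=a/(a-2)=\operatorname{Per}S_0(\pi)$. So $\kappa_0$ lies between the extrema of $|\omega|^\gamma S$, and $|S-S_0|\le\varepsilon S_0$. Using (2) again gives $|F-F_0|\le C\varepsilon F_0$.

For small $\varepsilon$, Lemma D.2 now gives $\Delta(u)\le C\varepsilon$. This proves Corollary 2, and Lemma D.3 completes parts 1 and 2. □□□

### C.2 Lower bound for $\gamma=1$

Here $\operatorname{Per}S$ diverges and must be truncated. Let $L$ be large, and let $u\in\mathcal F_L$ have ripple $\varepsilon\le L^{-2}$, since otherwise there is nothing to prove. By (B.2), $|S-S_0|\le\varepsilon S_0$. Bernstein's inequality [2] gives $\|p'\|_1\le2\pi L$ and $\|p''\|_1\le2\pi L^2$.

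Let $\operatorname{Per}_nf$ be the periodisation of $f\cdot1_{(-2^n\pi,2^n\pi]}$, and put
$$\ell=\lceil\log_2L\rceil,\qquad q=1/F,\qquad \tau_n=1-\operatorname{Per}_np,\qquad \mu_n=\int_{|\omega|>2^n\pi}p .$$
The definition of $T$, and the identity $2T(2\omega)=T(\omega)(1-q(\omega))$, give
$$\mu_n=\int_{2^n\pi<|\omega|<2^{n+1}\pi}T\le C\int_0^{2\pi}\prod_{i=0}^{n-1}\big(1-q(2^i\omega)\big)\,d\omega. \tag{C.1}$$

*Step 1: $\mu_{4\ell}\le\pi$.* By (4), $\mathcal AF=F+1$, so
$$2^{-\ell}\sum_{k\text{ odd}}T(2^{-\ell}k\pi)=\mathcal A^\ell F(\pi)=\ell+1 .$$
Now $T=S_0-E+O(\varepsilon/|\omega|)$, and $S_0-E$ has variation $O(L)$ on $|\omega|\ge\pi$. Comparing this Riemann sum with the integral gives
$$4\ell\mu_{4\ell}\le\sum_{n=0}^{4\ell-1}\mu_n=\int_{\pi<|\omega|<2^{4\ell}\pi}T\le2\pi\ell+C ,$$
which proves the claim.

*Step 2: $\mu_n\le C\exp(-cn/\ell^2)$.* The function $Q=\operatorname{Per}_{4\ell}p$ is at most one and has mean at least $1/2$. Hence $\{Q\ge1/4,\ \|\omega\|\ge1/4\}$ fills at least a quarter of the circle. Let $\mathcal B$ be the union of the dyadic arcs of length $2\pi2^{-3\ell}$ that meet this set.

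Since $|Q'|\le CL^2$ on $(0,2\pi)$, one has $Q\ge1/5$ on $\mathcal B$. Also $FQ\le\operatorname{Per}_{4\ell}S\le C\ell$ there, so $q\ge c/\ell$ on $\mathcal B$. The events $\{2^{3\ell i}\omega\in\mathcal B\}$, $i\ge0$, are independent under normalised Lebesgue measure. The claim follows from (C.1).

*Step 3: truncation.* Suppose that $n\le L$ is even, $2^{n/2}\ge L^6$ and $\mu_{n/2}\le L^{-14}$. Since $|p'|\le2|\widehat\varphi|\,|\widehat\varphi'|$ and $\|\widehat\varphi'\|_2\le CL$, every $m\ge n/2$ satisfies
$$\sup\tau_m\le\frac{\mu_m}{2\pi}+\int_{|\omega|>2^m\pi}|p'|\le CL\mu_m^{1/2}\le CL^{-6}.$$

Consider $\operatorname{Per}_nE=\sum_{m\ge1}2^{-m}\operatorname{Per}_n[p(2^{-m}\cdot)]$. A term with $m\le n/2$ equals $\mathcal A^m(1-\tau_{n-m})=1+O(L^{-6})$. A term with $m>n/2$ is a Riemann sum, within $2^{-m}\|p'\|_1$ of a number that does not depend on $\omega$. So $\operatorname{Per}_nE$ has oscillation $O(L^{-5})$. Moreover, on $(0,2\pi)$,
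$$\operatorname{Per}_nS(\omega)-\operatorname{Per}_nS(\pi)=\kappa_0G(\omega)+O\big(\varepsilon nF_0(\omega)+2^{-n}\big).$$
Subtract from the identity $F(1-\tau_n)=\operatorname{Per}_nS-\operatorname{Per}_nE$ its value at $\pi$, where $F=1$. This gives
$$|F-F_0|\le C(\varepsilon n+L^{-5})F_0. \tag{C.2}$$

*Step 4.* By Step 2, (C.2) applies with $n\asymp\ell^3$, so $F\le2F_0$. Hence $q\ge c$ on $[\pi/2,3\pi/2]$, and the independence argument of Step 2, now with arcs of length $\pi/2$, gives $\mu_n\le Ce^{-cn}$. Therefore (C.2) applies with $n\asymp\ell$. Lemmas D.2 and D.3 then give $\varepsilon\log L+L^{-5}\ge cL^{-2}$, which completes part 3. □□□

### C.3 Upper bound for $\gamma<1$

The plan is to build a smooth filter $u_*$ that is exact but not orthonormal, and to approximate it by orthonormal FIR filters.

*Smooth cut-offs.* Call a family $f_N$ *tame* if $|f_N^{(k)}|\le Ck!\,(C\log N)^k$ for $0\le k\le N$. Tameness is preserved by products, by reciprocals of functions bounded away from zero, and by fixed analytic changes of variable on compact intervals. To see this, apply Cauchy's estimates to Taylor polynomials of degree $N$ on discs of radius $c/\log N$.

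Following the classical construction [9, §1.3], let $M_N$ be the convolution of the uniform densities on $[0,h_k]$, $1\le k\le N+1$, where $h_k$ is proportional to $1/k$ and $\sum h_k=1/4$. For bounded $f$, the family $f*M_N$ is tame, since its $k$th derivative is at most $\|f\|_\infty\prod_{i\le k}(2/h_i)$.

*The exact filter.* Fix an integer $h>1/(1-\gamma)$, and put $\delta=2^{-h-4}\pi$ and $x=\log_2(|\omega|/\delta)$. The function $\nu=1_{[0,1]}*M_N$ is supported in $[0,5/4]$, equals one on $[1/4,1]$, and satisfies $\sum_m\nu(y+m)=1$. Define
$$\Pi(\omega)=\frac1Z\int_x^\infty a^{-y}\nu(y)\,dy,\qquad Z=\int a^{-y}\nu(y)\,dy .$$
Then $\Pi=1$ for $x\le0$, $\Pi\ge c$ for $x\le3/4$, and $\Pi=0$ for $x\ge5/4$. Also
$$\sum_ma^m\Pi(2^m\omega)=\frac{a^{-x}}{Z\log a}=\kappa|\omega|^{-\gamma},\qquad c\le\kappa\le C .$$

On $|\omega|\le\pi/2$ define
$$u_*(\omega)=\begin{cases}\Pi(2\omega)/\Pi(\omega), & x\le1/2,\\ \tfrac12\,(1_{[2,\infty)}*M_N)(x), & x\ge1/2,\end{cases}$$
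and extend it to a filter. This filter is tame. It equals $1$ on $|\omega|\le\delta/2$, equals $0$ on $2^{1/4}\delta\le|\omega|\le4\delta$, and equals $1/2$ on $8\delta\le|\omega|\le\pi/2$. Furthermore, $\Pi(2\omega)=u_*(\omega)\Pi(\omega)$ for all real $\omega$.

Let $F_*$ be the series (3) formed with $u_*$. Then $F_*(\pi)=1$ and
$$F_*(\omega)=\kappa|\omega|^{-\gamma}-\frac1{a-1}\quad(0<|\omega|\le\delta),\qquad F_*\le1+a\quad(\delta\le\|\omega\|\le4\delta).$$

For $\|\omega\|>4\delta$, follow the orbit $2^n\omega$ up to the first time $n_*\le\infty$ at which $\|2^n\omega\|\le4\delta$. Before that time, $u_*\le1/2$ except at visits within $8\delta$ of $\pi$, and any two such visits are at least $h$ steps apart. For $n\le n_*$, the $n$th term of (3) is therefore at most $2\theta^n$, where $\theta=2^{\gamma-1+1/h}<1$.

If $n_*<\infty$, the point visited just before is $\pi+y$ with $|y|\le2\delta$. Either $|y|\le\delta/2$, and all later terms vanish, or the orbit lands where $F_*\le1+a$. Thus $F_*(\omega)\le C\|\omega\|^{-\gamma}$ for all $\omega$, uniformly in $N$.

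*Approximation.* The function $v=(u_*-\cos^2(\omega/2))/\sin^2\omega$ is tame and even, and $v(\omega+\pi)=-v(\omega)$. Its $k$th Fourier coefficient is at most $C(CN\log N/|k|)^N$. Take $N$ to be the integer part of a small multiple of $L/\log L$. The Fourier partial sum $v_L$ of degree $L-2$ then satisfies $\|v-v_L\|_\infty\le\varepsilon\triangleq e^{-cL/\log L}$. Put
$$u=\cos^2(\omega/2)+(1-5\varepsilon)\,v_L\sin^2\omega .$$
Since $u_*\ge0$ and $\sin^2\omega\le4\cos^2(\omega/2)$, one has $u\ge\varepsilon\cos^2(\omega/2)$. So $u\in\mathcal F_L$ by (W3). Also $|u-u_*|\le C\varepsilon\sin^2\omega$, and Lemma D.1 gives $\rho(u)\le C\varepsilon$. □□□

### C.4 Lower bound for $\gamma<1$

Let $u\in\mathcal F_L$ and $\kappa\le|\omega|^\gamma S\le(1+\varepsilon)\kappa$, with $\varepsilon\le1$. Bernstein's inequality gives $S\ge p\ge1/2$ at $\omega=1/(2L)$, so $\kappa\ge c/L$. Also $\kappa\le C$, because
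$$\int_{1<|\omega|<2}|\omega|^{\gamma-1}S=\int|\omega|^{\gamma-1}p\le C .$$

The functions $p$ and $E$ are entire and bounded by $Ce^{L|\operatorname{Im}z|}$. Put
$$J(z)=\big[\kappa z^{-\gamma}-E(z)\big]p(z+2\pi)-\big[\kappa(z+2\pi)^{-\gamma}-E(z+2\pi)\big]p(z).$$
Since $T=pF$ with $F$ periodic, $|J|\le C\varepsilon$ on $[1,2]$. On the region $\{1/2<|z|<3,\ |\arg z|<3\pi/2\}$ of the Riemann surface of the logarithm, $J$ is analytic and $|J|\le Ce^{6L}$.

The two-constants theorem gives an absolute constant $\vartheta>0$ such that $|J(xe^{\pm j\pi})|\le C\varepsilon^\vartheta e^{6L}$ for $x\in[1,2]$. These two values differ in modulus by $2\kappa x^{-\gamma}\sin(\pi\gamma)\,p(2\pi-x)$. Hence $p\le CL\varepsilon^\vartheta e^{6L}$ on $[2\pi-2,2\pi-1]$. A second use of the two-constants theorem, for $p$ on $|z|<7$ with $p(0)=1$, gives $\varepsilon\ge e^{-CL}$. □□□

## Appendix D Lemmata Required for the Proofs

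**Proof of Lemma 1.** Periodising $p(\omega/2)=p(\omega)+|\widehat\psi(\omega)|^2$ gives $2\mathcal AD=D+1$. Hence
$$\operatorname{Per}[p(2^{-m}\cdot)]=2^m\mathcal A^mD=2^m+D-1 ,$$
and summing against $a^{-m}$, $m\ge1$, gives (2). Since $p(2^m\omega)\le p(\omega)$ for $m\ge0$, $F$ vanishes where $D$ does.

For an MRA wavelet, $T$ is $p$ times the periodic series in (3), and periodising identifies that series with $F$. Because $\operatorname{Per}p=1$, some $p(\omega+2\pi k)$ is positive, so $F(\omega)$ is finite when $S$ is. Adding (3) at $\omega$ and $\omega+\pi$ gives (4). For FIR filters all these steps hold pointwise in $[0,\infty]$, and $u(\pi)=0$ gives $F(\pi)=1$. □□□

**Lemma D.1** *Let $F_*\ge1$ be $2\pi$-periodic, finite off $2\pi\mathbb Z$ and bounded on $[\pi/2,3\pi/2]$, with $|\omega|^\gamma F_*(\omega)\to\kappa$ as $\omega\to0$. Let $u$ be a filter with $u(\pi)=0$ and $p(\omega)\to1$ as $\omega\to0$. Suppose that*
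$$r(\omega)\triangleq F_*(\omega)-a\,u(\omega)F_*(2\omega)$$
*satisfies $|r-1|\le\varepsilon<1$ off $\pi\mathbb Z$. Then*
$$\frac\kappa{1+\varepsilon}\le|\omega|^\gamma S(\omega)\le\frac\kappa{1-\varepsilon}$$
*whenever $\omega/\pi$ is not a dyadic rational. If $F_*(\pi)=1$, this holds for every $\omega\ne0$.*

**Proof.** Put $Y_m=a^mp(2^m\omega)F_*(2^m\omega)$. Then
$$Y_m-Y_{m+1}=a^mp(2^m\omega)\,r(2^m\omega),\qquad \lim_{m\to-\infty}Y_m=\kappa|\omega|^{-\gamma}.$$
If $\omega/\pi$ is not dyadic, the orbit $2^m\omega$ visits $[\pi/2,3\pi/2]$ modulo $2\pi$ infinitely often. The sequence $Y_m$ is non-increasing and loses at least a fixed proportion at each visit, so $Y_m\to0$. Summing gives
$$\sum_ma^mp(2^m\omega)\,r(2^m\omega)=\kappa|\omega|^{-\gamma},$$
which implies the bounds. If $2^n\omega$ is an odd multiple of $\pi$, the terms with $m>n$ vanish, and the same identity holds with $r(\pi)$ read as $F_*(\pi)$. □□□

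**Lemma D.2** *If $u\in\mathcal F_L$ and $|F-F_0|\le\delta F_0$ off $2\pi\mathbb Z$, with $\delta\le1/2$, then $\Delta(u)\le C\delta$.*

**Proof.** Since $u-u_0$ changes sign under a shift by $\pi$, it suffices to take $\omega\in[\pi/2,3\pi/2]\setminus\{\pi\}$. By (3),
$$a(u-u_0)(\omega)F_0(2\omega)=(F-F_0)(\omega)-a\,u(\omega)(F-F_0)(2\omega).$$
The right side is $O(\delta)$, because $F$ and $F_0$ are bounded at $\omega$ and $a\,u(\omega)F_0(2\omega)\le2(F(\omega)-1)$. Now use $F_0(2\omega)\asymp|\sin\omega|^{-\gamma}$. □□□

**Lemma D.3** *Let $\Delta_L\triangleq\inf_{u\in\mathcal F_L}\Delta(u)$. If $\gamma>0$ is not an even integer, then $\Delta_L\asymp L^{-2}$ as $L\to\infty$. If $\gamma$ is an even integer, then $\Delta_L^{1/L}\to r_\gamma$.*

**Proof.** The properties of $G$ give, for $|x|<\pi$,
$$u_0(\pi+x)=\frac{|x|^{\gamma+2}g_1(x)}{1+|x|^\gamma g_2(x)}, \tag{D.1}$$
with $g_1,g_2$ even and analytic and $g_1(0)>0$.

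*Lower bounds.* Suppose that $\gamma$ is not even and that $L^2\Delta(u^{(L)})\to0$ along a sequence with $u^{(L)}\in\mathcal F_L$ and $L\to\infty$. The entire functions
$$f_L(y)=L^{\gamma+2}u^{(L)}(\pi+y/L)$$
have exponential type at most one. On the real line they are bounded by $C(1+|y|)^{\gamma+2}$ and converge to $g_1(0)|y|^{\gamma+2}$. By the Phragmén–Lindelöf principle [2] they are locally uniformly bounded in the plane. Montel's theorem then makes $|y|^{\gamma+2}$ the restriction of an entire function, which is false.

For even $\gamma$, $\Delta_L$ is at least the modulus of every Fourier coefficient of $u_0$ of index greater than $L$. Let $z_1$ be a pole with $|z_1|=r_\gamma$. By partial fractions, a fixed linear combination of finitely many consecutive coefficients, starting at index $k$, equals $z_1^k$ for all large $k$. So $\Delta_L\ge c\,r_\gamma^L$.

*Upper bounds.* Let $P$ be the integer with $\gamma<2P\le\gamma+2$. Let $d$ be the Daubechies filter of degree $2P-1$, which vanishes to order $2P$ at $\pi$ [4]. Put
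$$v=\frac{u_0-d}{\sin^{2P}\omega},\qquad u=d+v_L\sin^{2P}\omega ,$$
where $v_L$ is an even trigonometric polynomial of degree at most $L-2P$ with $v_L(\omega+\pi)=-v_L(\omega)$. By (W3), $u\in\mathcal F_L$ provided that $u>0$ except at odd multiples of $\pi$.

For even $\gamma$, $v$ is rational and regular on the unit circle, and its non-zero poles in the disc are those of $u_0$. Its Fourier partial sum $v_L$ has error at most $(r_\gamma+o(1))^L$. Since $u_0\ge c\sin^{2P}\omega$, positivity holds for large $L$, and $\Delta(u)\le\|v-v_L\|_\infty$.

Otherwise put $\beta=\gamma+2-2P\in(0,2)$. By (D.1),
$$|v''(\omega)|\le C|\sin\omega|^{\beta-2},\qquad |v(k\pi+x)-v(k\pi)|\le C|x|^\beta .$$
Use the first bound when $|y|$ is at most half the distance from $\omega$ to $\pi\mathbb Z$, and the second otherwise, to obtain
$$|v(\omega+y)+v(\omega-y)-2v(\omega)|\le Cy^2|\sin\omega|^{\beta-2}.$$
Take $v_L=v*K$, where $K$ is a Jackson kernel of degree at most $L-2P$. It is even and non-negative, has unit mass, and satisfies $K\le CL$ and $\int_{-\pi}^{\pi}y^2K\le CL^{-2}$. Then
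$$|u-u_0|\le CL^{-2}|\sin\omega|^{2P+\beta-2}=CL^{-2}|\sin\omega|^\gamma .$$

It remains to check positivity. On $[-\pi/2,\pi/2]$ it follows from $u_0\ge1/2$. Choose a smooth periodic function $\tilde d$ that equals $d/\sin^{2P}\omega$ on $[\pi/2,3\pi/2]$ and is large enough elsewhere that $w\triangleq v+\tilde d\ge c\|\omega-\pi\|^\beta$. This is possible by (D.1). Since $K\le CL$, one has $w*K\ge cL^{-\beta}$ everywhere. On $[\pi/2,3\pi/2]\setminus\{\pi\}$, therefore,
$$\frac{u}{\sin^{2P}\omega}=w*K+(\tilde d-\tilde d*K)\ge cL^{-\beta}-CL^{-2}>0$$
for large $L$. □□□

## References

[1] P. Abry and F. Sellan, *The wavelet-based synthesis for fractional Brownian motion proposed by F. Sellan and Y. Meyer: remarks and fast implementation*, Applied and Computational Harmonic Analysis, 3 (1996), pp. 377–383.

[2] R. Boas, *Entire Functions*, Academic Press, 1954.

[3] P. Craigmile and D. Percival, *Asymptotic decorrelation of between-scale wavelet coefficients*, IEEE Transactions on Information Theory, 51 (2005), pp. 1039–1048.

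[4] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[5] I. Daubechies, B. Han, A. Ron, and Z. Shen, *Framelets: MRA-based constructions of wavelet frames*, Applied and Computational Harmonic Analysis, 14 (2003), pp. 1–46.

[6] V. Dobrić, R. Gundy, and P. Hitczenko, *Characterizations of orthonormal scale functions: a probabilistic approach*, Journal of Geometric Analysis, 10 (2000), pp. 417–434.

[7] C. Herley and M. Vetterli, *Wavelets and recursive filter banks*, IEEE Transactions on Signal Processing, 41 (1993), pp. 2536–2556.

[8] E. Hernández and G. Weiss, *A First Course on Wavelets*, CRC Press, 1996.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[10] S. Mallat, *Multiresolution approximations and wavelet orthonormal bases of $L^2(\mathbb R)$*, Transactions of the American Mathematical Society, 315 (1989), pp. 69–87.

[11] Y. Meyer, F. Sellan, and M. Taqqu, *Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion*, Journal of Fourier Analysis and Applications, 5 (1999), pp. 465–494.

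[12] B. Ninness, *Analysis of wavelet based maximum likelihood estimation of $1/f$ noise*, Tech. Rep. EE9351, University of Newcastle, Australia.

[13] M. Unser and T. Blu, *Fractional splines and wavelets*, SIAM Review, 42 (2000), pp. 43–67.

[14] L. Villemoes, *Energy moments in time and frequency for two-scale difference equation solutions and wavelets*, SIAM Journal on Mathematical Analysis, 23 (1992), pp. 1519–1543.

[15] G. Wornell, *A Karhunen–Loève-like expansion for $1/f$ processes via wavelets*, IEEE Transactions on Information Theory, 36 (1990), pp. 859–861.

[16] G. Wornell, *Synthesis, analysis, and processing of fractal signals*, RLE Tech. Rep. 566, Massachusetts Institute of Technology, 1991.

[17] G. Wornell and A. Oppenheim, *Estimation of fractal signals from noisy measurements using wavelets*, IEEE Transactions on Signal Processing, 40 (1992), pp. 611–623.
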